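# Least-squares fitting with experimental weights: Error-bars that hold for every linear model, and the exact worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements are often repeated $n$ times, averaged, and fitted by least squares with weights estimated from the observed scatter. The error-bars returned by such a fit can be much too small even when the noise is Gaussian, and the usual corrections are asymptotic or approximate. We prove that one correction is valid for every linear model, with any number of points, any number of parameters and any unknown noise levels. If the error-bars are multiplied by $\sqrt{(n-1)/(n-5)}$, then Student's distribution with $n-5$ degrees of freedom gives conservative confidence intervals at all levels. For $n\le5$ no factor works.

At the customary levels we find the worst case exactly. The smallest possible coverage of $k$ corrected error-bars equals the Gaussian value for $k\le1$ when $n\ge6$, and for $k\le2$ when $n\ge21$. For weighted averages with $n\ge15$, it equals the Gaussian value if and only if $k^2\le7-32/(n-1)$.

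## I. Introduction

A common way to fit a theory to data is to repeat each measurement $n$ times, weight each average by its reciprocal experimental variance, and minimize $\chi^2$. Nørrelykke and Flyvbjerg [1] showed that this procedure biases fits to power spectra, and that a simple function of $n$ removes the bias. They traced the bias to the correlation between data and weights. Gaussian data are the benign case in their analysis, since data and weights are then independent and the fit is unbiased.

Even in that case, the error-bars are a problem. A point whose scatter happens to be small pulls the fit toward itself, and it also makes the fit look more precise. The distribution of the error, measured in error-bars, depends on the whole design and on all the unknown variances. Here we ask how often the true value can lie outside the error-bars, over *all* designs and variances.

The problem goes back to Cochran [2]. When the number of points tends to infinity and no point dominates, the results of [2–4] imply that the true variance of the fit exceeds the reported one by the factor $(n-1)/(n-5)$. Corrections for finitely many points rest on expansions in $1/n$ [5,6]. Finite-sample bounds on the covariance are known [7], but they depend on the number of points and do not give coverage.

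Rigorous intervals exist for related problems:

- For the Behrens–Fisher problem, where the weights do not affect the estimate, they are given in [8–10].
- For a common mean, exact intervals follow by combining the separate Student statistics [11,12]. These are not the intervals of the least-squares fit.
- For error-bars computed from residuals, conservative intervals are known [13–15]. Bakirov and Székely [13] also found a threshold in the confidence level, of the kind that appears below.

To our knowledge, no finite-sample guarantee valid for all designs was known for the ordinary weighted fit with its ordinary error-bars.

We give such a guarantee (Theorem 1). We then show that, at the customary levels, the large-sample formula is the exact worst case over all finite experiments (Theorem 2). For weighted averages we find the precise level at which this stops being true (Theorem 3).

The main text gives the results and the short arguments. Four appendices contain the remaining proofs.

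## II. Data, weights, and error-bars

At each of $N$ points we make $n_i$ independent Gaussian measurements $y_{i,j}$. They have expectation value $x_i^T\theta$ and an unknown variance that depends only on $i$. The known vectors $x_i$ span $\mathbb R^p$. The average $\bar y_i$ has variance $\sigma_i^2>0$, which is estimated by

$$
s_i^2=\frac1{n_i(n_i-1)}\sum_{j=1}^{n_i}(y_{i,j}-\bar y_i)^2 .
$$

The usual weight is $1/s_i^2$. For $n_i\ge6$ we use instead

$$
w_i=\frac{n_i-5}{n_i-1}\,\frac1{s_i^2}. \tag{1}
$$

Minimizing $\sum_iw_i(\bar y_i-x_i^T\theta)^2$ gives

$$
\hat\theta=R\sum_iw_ix_i\bar y_i,\qquad R=\Big(\sum_iw_ix_ix_i^T\Big)^{-1}.
$$

For a combination $c^T\theta$ with $c\ne0$, a fitting routine reports the error-bar $\sqrt D$, where $D=c^TRc$. If all $n_i$ equal $n$, Eq. (1) leaves the usual fit unchanged and multiplies its error-bars by $\sqrt{(n-1)/(n-5)}$.

The error in units of the error-bar is

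$$
T=c^T(\hat\theta-\theta)/\sqrt D .
$$

We study the worst-case probability of a miss,

$$
\alpha_n(k)=\sup\Pr(|T|>k).
$$

The supremum runs over all $N$, $p$, $x_i$, $c$, $\sigma_i$ and all $n_i\ge n$. We write $\bar\alpha_n(k)$ for the same supremum restricted to *weighted averages*, meaning $p=1$ and $x_i=1$. With $Z$ a standard Gaussian variable, the value for known variances is

$$
\alpha_\infty(k)=\Pr(|Z|>k).
$$

## III. Statistical properties of the experimental weights

Brackets $\langle\cdot\rangle$ denote expectation values. Put $m_i=n_i-1$ and $m=n-1$. The relative weights

$$
\xi_i=w_i\sigma_i^2\ \sim\ (m_i-4)/\chi^2_{m_i}
$$

are independent of each other and of the averages. Define

$$
z_i=\sqrt{w_i/D}\;x_i^TRc,\qquad H_{ij}=\sqrt{w_iw_j}\;x_i^TRx_j,\qquad a_i=z_i^2,\qquad h_i=H_{ii}.
$$

The matrix $H$ is an orthogonal projection, and $z$ is a unit vector with $Hz=z$. Hence $\sum_ia_i=1$ and $0\le a_i\le h_i\le1$.

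We have $T=\sum_iz_i\sqrt{\xi_i}\,(\bar y_i-x_i^T\theta)/\sigma_i$. Given the weights, $T$ is therefore a centered Gaussian variable with variance

$$
V=\sum_ia_i\xi_i .
$$

It follows that

$$
\Pr(|T|>k)=\langle g(V)\rangle,\qquad g(v)=\Pr(|Z|\sqrt v>k). \tag{2}
$$

With $\phi$ the standard Gaussian density, $g'(v)=k\,v^{-3/2}\phi(k/\sqrt v)$.

In the Behrens–Fisher problem the coefficients of the fit are fixed, and Jensen's inequality suffices [8,9]. Here they depend on all the weights. The next lemma controls that dependence.

Weighting the distribution of $\xi_i$ by $\xi_i$ lowers the number of degrees of freedom by two. The result is the distribution of

$$
\xi_i^*\sim(m_i-4)/\chi^2_{m_i-2},\qquad\text{with }\langle\xi_i^*\rangle=1 .
$$

**Lemma 1.** *If $\varphi$ is non-negative, non-decreasing and convex, and grows at most linearly, then*

$$
\langle\varphi(V)\rangle\le\sum_i\langle a_i\rangle\,\langle\varphi(\xi_i^*)\rangle .
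$$

*In particular, $\langle V\rangle\le1$.*

*Proof.* Jensen's inequality gives $\varphi(V)\le\sum_ia_i\varphi(\xi_i)$. Fix all weights but $w_i$. Diagonalizing $x_ix_i^T$ and $\sum_{j\ne i}w_jx_jx_j^T$ simultaneously gives

$$
D=\sum_l\frac{c_l^2}{1-\mu_l+\mu_lw_i},\qquad 0\le\mu_l\le1,
$$

with $c_l$ and $\mu_l$ independent of $w_i$. This is a sum of log-convex functions of $w_i$, so it is log-convex. Since $a_i/w_i=-\partial\ln D/\partial w_i$, we have $a_i=\xi_i\psi(\xi_i)$ with $\psi$ non-increasing.

Chebyshev's inequality for oppositely monotone functions now gives, for the expectation over $\xi_i$ alone,

$$
\langle a_i\varphi(\xi_i)\rangle=\langle\xi_i\rangle\langle\psi(\xi_i^*)\varphi(\xi_i^*)\rangle
\le\langle\xi_i\rangle\langle\psi(\xi_i^*)\rangle\langle\varphi(\xi_i^*)\rangle
=\langle a_i\rangle\langle\varphi(\xi_i^*)\rangle .
$$

Average over the other weights and sum over $i$. ∎

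## IV. Error-bars for least-squares fits

### A. Results for all confidence levels

**Theorem 1.** *For all $n\ge6$ and $k>0$,*

$$
\alpha_\infty(k)\le\bar\alpha_n(k)\le\alpha_n(k)\le\Pr(|t_{n-5}|>k), \tag{3}
$$

*where $t_\nu$ has Student's distribution with $\nu$ degrees of freedom. Also, $\alpha_n(k)\le0.336/k^2$.*

*For $2\le n\le5$ and the usual weights, the worst-case probability of a miss is one for every $k$.*

*Proof.* Let

$$
\varphi_0(v)=vg(v)+g(1)(1-v).
$$

This function is convex, because $(vg)''=\tfrac12(1+k^2/v)g'>0$. It lies above $g$, because $\varphi_0-g=(v-1)[g(v)-g(1)]\ge0$.

Put $\varphi(v)=\inf_{v'\ge v}\varphi_0(v')$. Then $\varphi$ is convex and non-decreasing. Since $g$ is increasing, $g\le\varphi\le\varphi_0$. Lemma 1 and $\langle\xi_i^*\rangle=1$ give

$$
\langle g(V)\rangle\le\sum_i\langle a_i\rangle\langle\varphi_0(\xi_i^*)\rangle=\sum_i\langle a_i\rangle\langle\xi_i^*g(\xi_i^*)\rangle .
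$$

The factor $\xi_i^*$ lowers the degrees of freedom by two once more. The last expectation is thus that of $g\big((m_i-4)/\chi^2_{m_i-4}\big)$, which equals $\Pr(|t_{n_i-5}|>k)$. Student tail probabilities decrease with the number of degrees of freedom, so the upper bound in Eq. (3) follows.

Next, $\zeta^2\Pr(|Z|>\zeta)$ has a single maximum, located where $\Pr(|Z|>\zeta)=\zeta\phi(\zeta)$. This point lies below $1.2$, so the maximum is less than $1.2^3\phi(1.2)<0.336$. Thus $g(v)\le0.336\,v/k^2$, and $\langle V\rangle\le1$ gives the second bound.

For the lower bound, take a weighted average with equal $\sigma_i$ and all $n_i=n$. Then $V=\sum_i\xi_i^2/\sum_i\xi_i$. As $N\to\infty$, this tends almost surely to $\langle\xi^2\rangle/\langle\xi\rangle=1$.

For $n\le5$ use the same example with $\xi_i\sim m/\chi_m^2$. If $m=3$ or $4$, then $\langle\xi\rangle<\infty=\langle\xi^2\rangle$. If $m=1$ or $2$, then $\langle\xi\rangle=\infty$ and $V\ge\sum_i\xi_i/N$. In both cases $V\to\infty$ almost surely. ∎

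The upper bounds also hold when several equally precise points share one weight, as the real and imaginary parts of a Fourier amplitude may. Then $m_i$ is the number of degrees of freedom of the pooled variance, and $n=1+\min_im_i$. In the proof, $a_i$ and $x_ix_i^T$ are summed over the group.

### B. From bounds to exact values via two moments

The lower bound in Eq. (3) comes from the limit $V\equiv1$. In a finite experiment, two effects compete. The expectation of $V$ drops below one, which reduces the probability of a miss. But $V$ also fluctuates, which increases that probability where $g$ is convex. The central result of this paper is that the first effect controls the second, in every design.

**Proposition 1.** *Let $n\ge10$ and $K=(n-1)/(n-9)$. For every linear model with all $n_i\ge n$,*

$$
\langle(V-1)^2\rangle\le K\langle1-V\rangle. \tag{4}
$$

*For weighted averages, also*

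$$
\langle(V-1)^2/V\rangle\le K\langle1-V\rangle. \tag{5}
$$

These inequalities are proved in Appendices A and B. Appendix D shows that $K$ cannot be reduced in Eq. (4).

To use them we bound $g$ by functions of the form

$$
M(v)=(v-1)+\kappa(v-1)^2+\rho\,(v-1)^2/v,\qquad\kappa,\rho\ge0 .
$$

**Lemma 2.** *For each row of the following table, and all $k^2\le\lambda$ and $v>0$,*

$$
g(v)-g(1)\le g'(1)M(v). \tag{6}
$$

| Case | $\lambda$ | $\kappa$ | $\rho$ |
|---|---|---|---|
| (a) | $1$ | $0$ | $0$ |
| (b) | $4$ | $3/5$ | $0$ |
| (c) | $6.64$ | some $\kappa_*<1$ | $0$ |
| (d) | $3.85$ | $0$ | $3/11$ |
| (e) | any value in $[2+\sqrt7,\,7]$ | $(\lambda^2-4\lambda-3)/24$ | $(10\lambda-\lambda^2-15)/24$ |

The proof is in Appendix C. Combining Eqs. (2) and (4)–(6) gives

$$
\Pr(|T|>k)\le\alpha_\infty(k)-g'(1)\,[1-K(\kappa+\rho)]\,\langle1-V\rangle. \tag{7}
$$

This holds for every linear model when $\rho=0$, and for weighted averages in all cases.

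### C. Results for arbitrary linear models

**Theorem 2.** *The worst case is exactly Gaussian, $\alpha_n(k)=\alpha_\infty(k)$, in each of these cases:*

1. *$k\le1$ and $n\ge6$.*
2. *$k\le2$ and $n\ge21$. This includes the 95% level.*
3. *$k^2\le6.64$ and $n\ge n_0$, for an absolute constant $n_0$. This includes the 99% level.*

*Proof.* Theorem 1 gives $\alpha_n\ge\alpha_\infty$. The first case follows from Lemma 2(a) and $\langle V\rangle\le1$. The second follows from Lemma 2(b) and Eq. (7), since $K\le5/3$ for $n\ge21$. The third follows from Lemma 2(c) and Eq. (7), since $K\to1$ as $n\to\infty$. ∎

So *for $n\ge21$ repetitions, the interval of $1.96\sqrt{(n-1)/(n-5)}$ usual error-bars has at least 95% coverage in every linear model, and this multiplier cannot be improved.*

The theorem also gives the exact worst case of the uncorrected interval. For $n=21$, the nominal 95% interval has worst-case coverage $\Pr(|Z|\le1.96\sqrt{4/5})=92.0\%$.

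### D. Results for weighted averages

Equality in Theorem 2 cannot persist at all levels. For weighted averages we can say exactly where it ends.

**Theorem 3.** *Let $n\ge15$. Then $\bar\alpha_n(k)=\alpha_\infty(k)$ if and only if*

$$
k^2\le7-\frac{32}{n-1}. \tag{8}
$$

*The condition is necessary for all $n\ge10$, and hence also necessary for $\alpha_n(k)=\alpha_\infty(k)$.*

*For $k=1.96$ and $n\ge10$, the equality $\bar\alpha_n(k)=\alpha_\infty(k)$ holds if and only if $n\ge12$.*

*Proof.* Necessity of Eq. (8) is proved in Appendix D.

For sufficiency take $\lambda=7-32/(n-1)$, which lies in $[2+\sqrt7,7]$ when $n\ge15$. In Lemma 2(e) we then have $\kappa+\rho=(\lambda-3)/4=1/K$. Equation (7) gives $\bar\alpha_n\le\alpha_\infty$, and Theorem 1 gives the reverse inequality.

For $k=1.96$, Lemma 2(d) applies. We have $K\le11/3$ when $n\ge12$, so Eq. (7) again gives equality. For $n=10$ and $n=11$, Eq. (8) fails. ∎

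### E. How good are the error-bars?

The intervals are not much longer than those available with known variances. Let $D_0$ be the variance of the fit with the true weights $1/\sigma_i^2$, and let $\gamma_i$ be the coefficient of $\bar y_i$ in that fit. Since $D$ is the minimum of $\sum_i\gamma_i'^2/w_i$ subject to $\sum_i\gamma_i'x_i=c$,

$$
\langle D\rangle\le\sum_i\gamma_i^2\langle1/w_i\rangle\le\frac{n-1}{n-5}\,D_0 .
$$

The table below gives the number of *usual* error-bars needed for 95% coverage in every linear model with $n$ repetitions per point. Entries are rounded. For weighted averages with $n\ge12$, the lower bound is the exact value.

| $n$ | 6 | 8 | 10 | 12 | 16 | 21 | 31 |
|---|---|---|---|---|---|---|---|
| Lower bound | 4.38 | 2.99 | 2.63 | 2.46 | 2.29 | 2.19 | 2.11 |
| Proved sufficient | 5.81 | 3.97 | 3.45 | 2.96 | 2.57 | 2.19 | 2.11 |

## V. Summary and Conclusion

1. With Gaussian noise, the error-bars of a fit with experimental weights can be corrected uniformly over all linear models if and only if there are at least six repetitions per point (Theorem 1).
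2. The correction replaces $n-1$ by $n-5$, both in the sample variances and in Student's table. It is valid at every confidence level, for unequal numbers of repetitions, and however large the number of parameters.
3. One corrected error-bar has worst-case coverage exactly equal to the Gaussian 68.3% for all $n\ge6$. Two have exactly the Gaussian 95.4% for all $n\ge21$ (Theorem 2).
4. For weighted averages with $n\ge15$, the Gaussian value is the worst case precisely when $k^2\le7-32/(n-1)$ (Theorem 3).
5. We have not proved that this threshold is sufficient for arbitrary linear models. That would follow if Eq. (5) held for all designs. The results also do not cover non-linear models, or skewed data such as the power spectra of [1].

## Appendix A: The second moment for arbitrary linear models

Put $\tau_j=2/(m_j-4)$ and $\tau=2/(m-4)$. Then $\tau_j\le\tau<1/2$ and $K=(1+2\tau)/(1-2\tau)$. Write

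$$
u_j=\xi_j-1,\qquad U=V-1=\sum_ja_ju_j,\qquad\mathcal D_j=\xi_j\,\partial/\partial\xi_j .
$$

The density of $\xi_j$ is proportional to $\xi^{-3-1/\tau_j}e^{-1/(\tau_j\xi)}$. Integration by parts, in the manner of Stein and Hudson [16,17], gives

$$
\langle u_jG\rangle=\tau_j\langle\xi_j(\mathcal D_j-1)G\rangle. \tag{A1}
$$

This holds whenever $G$ and $\mathcal D_jG$ are bounded by a constant times $\sum_i(\xi_i+1/\xi_i)$. All functions used below satisfy this condition, because $z$ and $H$ are bounded.

From $\mathcal D_lR=-w_lRx_lx_l^TR$ we obtain

$$
\mathcal D_lz_j=\tfrac12(\delta_{jl}+a_l)z_j-H_{jl}z_l,\qquad
\mathcal D_lH_{jl}=\big[\tfrac12(1+\delta_{jl})-h_l\big]H_{jl}. \tag{A2}
$$

Introduce the non-negative quantities

$$
d_j=h_j-a_j\le1,\qquad b_j=a_j+2d_j,\qquad q_j=\tau_j\xi_ja_j .
$$

Equation (A2) and $Hz=z$ give

$$
\mathcal D_ja_j=(1-b_j)a_j,\qquad
\mathcal D_jV=a_jV+2a_ju_j-2z_j\sum_lH_{jl}z_lu_l .
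$$

**First moment.** Equation (A1) with $G=a_j$ gives

$$
B:=\langle1-V\rangle=\sum_j\langle q_jb_j\rangle. \tag{A3}
$$

**Second moment.** Equation (A1) with $G=a_jU$ gives

$$
\langle U^2\rangle=\sum_j\big\langle q_j(-b_jU+\mathcal D_jV)\big\rangle .
$$

Since $-b_jU+a_jV=b_j-2d_jV\le b_j$, it follows that

$$
\langle U^2\rangle\le B+2I-2J, \tag{A4}
$$

where

$$
I=\sum_j\langle u_jq_ja_j\rangle,\qquad J=\sum_{j,l}\langle u_lG_{jl}\rangle,\qquad G_{jl}=\tau_j\xi_jz_j^3H_{jl}z_l .
$$

We integrate by parts a second time. From Eq. (A2),

$$
(\mathcal D_j-1)(q_ja_j)=2(1-b_j)q_ja_j,
$$

$$
(\mathcal D_l-1)G_{jl}=(3\delta_{jl}-2d_l)G_{jl}-3q_jH_{jl}^2a_l .
$$

Define the vectors $e_j=q_jz_j$ and $f_j=\tau_j\xi_jz_jd_j$. Equation (A1) now gives

$$
I=2\sum_j\langle q_j^2(1-b_j)\rangle,
$$

$$
J=\Big\langle3\sum_jq_j^2h_j-3\sum_{j,l}q_jq_lH_{jl}^2-2e^THf\Big\rangle .
$$

Because $H$ is an orthogonal projection, $\sum_lH_{jl}^2=h_j$. With $2q_jq_l\le q_j^2+q_l^2$, this gives

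$$
\sum_{j,l}q_jq_lH_{jl}^2\le\sum_jq_j^2h_j .
$$

Also, $4e^THf\le4|e|^2+|f|^2$, where $|e|^2=\sum_jq_j^2a_j$ and $|f|^2\le\sum_j\tau_j\xi_jq_jd_j$. Using $a_j\le b_j$ and $q_j^2=\tau_j\xi_jq_ja_j$, we get

$$
2I-2J\le\sum_j\tau_j\langle\xi_jq_j(4a_j+d_j)\rangle\le4\sum_j\tau_j\langle\xi_jq_jb_j\rangle. \tag{A5}
$$

**Closing the estimate.** We have $\mathcal D_jq_j=(2-b_j)q_j$. Since $a_jb_j=2a_jh_j-a_j^2\le h_j^2$, we also have

$$
\mathcal D_jb_j=b_j-2h_j^2+a_jb_j\le b_j .
$$

Hence $(\mathcal D_j-1)(q_jb_j)\le2q_jb_j$, and Eq. (A1) yields

$$
(1-2\tau_j)\langle\xi_jq_jb_j\rangle\le\langle q_jb_j\rangle .
$$

Together with Eqs. (A3)–(A5), this gives

$$
\langle U^2\rangle\le\Big(1+\frac{4\tau}{1-2\tau}\Big)B=KB,
$$

which is Eq. (4). ∎

## Appendix B: The reciprocal moment for weighted averages

For a weighted average, $a_j=h_j=b_j=w_j/\sum_iw_i$. Put $o_j=a_j\xi_j/V$. Both $(a_j)$ and $(o_j)$ are probability vectors, and $\sum_jo_j/\xi_j=1/V$. Their derivatives are

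$$
\mathcal D_ja_i=a_i(\delta_{ij}-a_j),\qquad\mathcal D_jo_i=2o_i(\delta_{ij}-o_j).
$$

Replacing $G$ by $G/\xi_j$ in Eq. (A1) gives

$$
\langle(1/\xi_j-1)G\rangle=\tau_j\langle(2-\mathcal D_j)G\rangle. \tag{B1}
$$

Define

$$
S=\sum_j\tau_ja_jo_j,\qquad Q=\sum_j\tau_jo_j^2,\qquad
S_2=\sum_j\tau_j^2a_jo_j^2,\qquad Q_2=\sum_j\tau_j^2o_j^3 .
$$

Jensen's inequality gives $S^2\le S_2$ and $Q^2\le Q_2$. Equation (A3) reads $B=\langle SV\rangle$. We use Eq. (B1) three times.

First take $G=o_j$ and sum over $j$:

$$
\langle1/V-1\rangle=2\langle Q\rangle. \tag{B2}
$$

Next take $G=\tau_jo_j^2$. Since $(2-\mathcal D_j)o_j^2=-2o_j^2+4o_j^3$ and $\tau_j\le\tau$, summation gives

$$
(1-2\tau)\langle Q\rangle\le\langle S/V\rangle-4\langle Q_2\rangle. \tag{B3}
$$

Finally take $G=o_jS$, and use $\mathcal D_jS=3\tau_ja_jo_j-(a_j+2o_j)S$. Summation gives

$$
\langle S(1/V-1)\rangle=\langle4QS+S^2-3S_2\rangle\le\langle4QS-2S^2\rangle\le2\langle Q^2\rangle\le2\langle Q_2\rangle .
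$$

Now $1/V\le V+2(1/V-1)$, so $\langle S/V\rangle\le B+4\langle Q_2\rangle$. Equation (B3) then gives $(1-2\tau)\langle Q\rangle\le B$. By Eq. (B2),

$$
\langle(V-1)^2/V\rangle=2\langle Q\rangle-B\le\Big(\frac2{1-2\tau}-1\Big)B=KB,
$$

which is Eq. (5). ∎

## Appendix C: Bounds on the Gaussian tail

For $k^2=\lambda$ put

$$
\Gamma(v)=g'(v)/g'(1)=v^{-3/2}e^{\lambda(1-1/v)/2}.
$$

Equation (6) says that

$$
\Delta(v)=M(v)-\int_1^v\Gamma(v')\,dv'\ge0 .
$$

The integral is non-decreasing in $\lambda$, both for $v>1$ and for $v<1$. So it suffices to treat $k^2=\lambda$.

We have $\Delta(1)=0$ and $M'(1)/\Gamma(1)=1$, and $\Delta'$ has the sign of $M'/\Gamma-1$. With $t=1/v$ and $L=1-2\kappa+\rho$, differentiation gives

$$
\frac{d}{dv}\frac{M'}{\Gamma}=\frac{\Pi(t)}{2\Gamma},\qquad
\Pi(t)=10\kappa+(3L-2\lambda\kappa)t-\lambda Lt^2+\rho t^3+\lambda\rho t^4 .
$$

If $\Pi\ge0$ for all $t>0$, then $\Delta'$ is non-positive for $v<1$ and non-negative for $v>1$, so $\Delta\ge0$. This settles cases (c)–(e).

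**Case (e).** The polynomial factorizes:

$$
\Pi=(t-1)^2\big[\lambda\rho t^2+(1+2\lambda)\rho t+10\kappa\big].
$$

Both $\kappa$ and $\rho$ are non-negative in the stated range of $\lambda$.

**Case (d).** Here $11\,\Pi/t=42-53.9t+3t^2+11.55t^3$. This function is convex for $t>0$. Its tangent at $t=7/6$ exceeds $1.2+0.2t$, so it is positive.

**Case (c).** For $\kappa=1$ we have $\Pi=10-(3+2\lambda)t+\lambda t^2$. The discriminant $4\lambda^2-28\lambda+9$ is negative at $\lambda=6.64$. It remains negative for $\kappa$ slightly below one.

In the two remaining cases $\Pi$ changes sign.

**Case (a).** Here $\Pi=t(3-t)$, so $M'/\Gamma$ decreases for $v<1/3$ and increases for $v>1/3$. Thus $\Delta$ rises, then falls to $\Delta(1)=0$, and then rises again. It remains to check the left endpoint:

$$
\Delta(0^+)=g(1)/g'(1)-1>0.31 .
$$

**Case (b).** The minimum of $M$ is $-5/12$. For $v\le1/4$, therefore,

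$$
\Delta(v)\ge-\frac5{12}+\frac{\Pr(|Z|>2)-\Pr(|Z|>4)}{2\phi(2)}>-0.4167+0.4207>0 .
$$

Further, $5\Pi=4t^2-27t+30$, with roots $1.40\ldots$ and $5.34\ldots$. On $v\ge1/4$ the ratio $M'/\Gamma$ therefore first decreases and then increases, and $v=1$ lies in the increasing part. The ratio starts above one, since $M'(1/4)=0.1>8e^{-6}=\Gamma(1/4)$. So $\Delta$ rises from a positive value, falls to $\Delta(1)=0$, and then rises again. ∎

## Appendix D: Many equally precise points

Take a weighted average of $N$ points with equal $\sigma_i$ and all $n_i=n\ge10$. Let $\bar\xi=\sum_i\xi_i/N$. The first four moments of $\xi$ are finite and obey

$$
\langle\xi^{l+1}\rangle=\frac{m-4}{m-2l-2}\,\langle\xi^l\rangle,\qquad l=0,1,2,3 .
$$

Hence $\langle\xi(\xi-1)\rangle=0$ and $\langle\xi^2(\xi-1)^2\rangle=K\tau\langle\xi^3\rangle$.

By Eq. (A3), as $N\to\infty$,

$$
N\langle1-V\rangle=\tau\langle\xi_1^3/\bar\xi^{\,2}\rangle\ \longrightarrow\ B_\infty:=\tau\langle\xi^3\rangle/\langle\xi\rangle^2 .
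$$

To justify the limit, note that $\bar\xi$ is at least half the average of $\xi_2,\dots,\xi_N$. That average is independent of $\xi_1$, and by Jensen's inequality its reciprocal has fourth moment at most $\langle\xi^{-4}\rangle$. The variables $\xi_1^3/\bar\xi^{\,2}$ are therefore uniformly integrable.

By the central limit theorem,

$$
\sqrt N\,U=\frac{N^{-1/2}\sum_i\xi_i(\xi_i-1)}{\bar\xi}
$$

converges in distribution to a centered Gaussian variable with variance $KB_\infty$. Equation (4) gives $\limsup N\langle U^2\rangle\le KB_\infty$, and Fatou's lemma gives the matching lower bound. Thus $N\langle U^2\rangle\to KB_\infty$, and $NU^2$ is uniformly integrable. This also shows that the constant in Eq. (4) is optimal.

Now write

$$
g(v)-g(1)=g'(1)\big[(v-1)+r(v)(v-1)^2\big].
$$

The function $r$ is bounded and continuous, with $r(1)=g''(1)/2g'(1)=(k^2-3)/4$. Since $V\to1$ in probability,

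$$
N\big[\Pr(|T|>k)-\alpha_\infty(k)\big]\ \longrightarrow\ g'(1)B_\infty\Big[K\,\frac{k^2-3}4-1\Big].
$$

The limit is positive when $k^2>3+4/K=7-32/(n-1)$. In that case $\bar\alpha_n(k)>\alpha_\infty(k)$, which proves that Eq. (8) is necessary. ∎

## References

[1] S. F. Nørrelykke and H. Flyvbjerg, Rev. Sci. Instrum. **81**, 075103 (2010); arXiv:0906.1708.

[2] W. G. Cochran, Suppl. J. R. Stat. Soc. **4**, 102 (1937).

[3] J. Neyman and E. L. Scott, Econometrica **16**, 1 (1948).

[4] R. J. Carroll and D. B. H. Cline, Biometrika **75**, 35 (1988).

[5] P. Meier, Biometrics **9**, 59 (1953).

[6] M. G. Kenward and J. H. Roger, Biometrics **53**, 983 (1997).

[7] H. Kurata and T. Kariya, Ann. Statist. **24**, 1547 (1996).

[8] P. L. Hsu, Statist. Res. Mem. **2**, 1 (1938).

[9] M. R. Mickey and M. B. Brown, Ann. Math. Statist. **37**, 639 (1966).

[10] G. Taraldsen, *Validity of the Behrens–Fisher solution*, arXiv:2611.06987 (2026).

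[11] W. R. Fairweather, Appl. Statist. **21**, 229 (1972).

[12] S. M. Jordan and K. Krishnamoorthy, Biometrics **52**, 77 (1996).

[13] N. K. Bakirov and G. J. Székely, J. Math. Sci. **139**, 6497 (2006).

[14] R. Ibragimov and U. K. Müller, J. Bus. Econ. Stat. **28**, 453 (2010).

[15] B. E. Hansen, *Jackknife standard errors for clustered regression*, preprint (2025).

[16] C. Stein, Ann. Statist. **9**, 1135 (1981).

[17] H. M. Hudson, Ann. Statist. **6**, 473 (1978).
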